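# AN AVERAGING PROOF OF THE OPTIMALITY OF CHEBYSHEV PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Micchelli and Paul considered preconditioning a symmetric positive definite matrix $A$ by a polynomial $p(A)$ of degree at most $m$. They measured $p$ by the ratio of the largest to the smallest value of $\lambda p(\lambda)$ on a positive interval containing the spectrum. Among polynomials positive on this interval, they showed that the ratio is least for a Chebyshev preconditioner, which is unique up to scale. Their proof rests on the extremal growth of Chebyshev polynomials outside an interval.

We give a direct proof of this theorem, including uniqueness. A weighted mean over $m+1$ equally spaced angles turns every competitor $\lambda p(\lambda)$ into a multiple of the optimal one, and taking means cannot enlarge a range. The only computation is the sum of a geometric progression. For one particular weight function, the same mean also settles the corresponding problem, up to scale, for every convex integral criterion.

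## 1. Introduction.

Consider the system of linear equations

$$Ax=b, \tag{1.1}$$

where $A$ is a symmetric positive definite matrix of order $n$. The preconditioned conjugate gradient method for (1.1) uses a positive definite matrix $M$, and its standard error bound improves as the ratio of the extreme eigenvalues of $M^{-1}A$ decreases. Dubois, Greenbaum and Rodrigue [3] took a partial sum of a Neumann series for $M^{-1}$. Johnson, Micchelli and Paul [6] allowed

$$M^{-1}=p(A), \tag{1.2}$$

with $p$ any polynomial of degree at most $m$ which is positive on the spectral interval. Their main theorem [6, Theorem 3] determines the $p$ which minimizes the bound on the eigenvalue ratio obtained from that interval.

The proof in [6] reduces the problem to the classical inequality

$$|u(x)|\le |T_N(x)|\max_{|y|\le 1}|u(y)|,\qquad x\in\mathbb R,\quad |x|>1, \tag{1.3}$$

for real polynomials $u$ of degree at most $N$, together with its case of equality. This inequality is quoted there, and it carries the whole difficulty. It is usually proved in one of two ways. One may count the sign changes of the difference between a competitor and the Chebyshev polynomial, as in Flanders and Shortley [5]. Alternatively, one may interpolate at the extrema of $T_N$ and determine the signs of the Lagrange polynomials at $x$; see [8], [9] and, for a recent instance, [11, Theorem 4.7].

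We use neither (1.3) nor these arguments, and instead take a mean. Averaging over the points at which a polynomial has a given value is a known device. It appears in Ostrovskii, Pakovitch and Zaidenberg [7], and Christiansen, Simon and Zinchenko [2, § 5] apply it to monic polynomials of least deviation. These are the closest antecedents of our proof. Fischer and Peherstorfer [4] study constrained Chebyshev problems under polynomial mappings by means of extremal signatures. Our contribution is the observation that weighting the mean by $1/\lambda$ makes it solve the preconditioning problem outright. We have not seen this proof in the literature.

In § 2 we state the problem, and in § 3 we prove the theorem. In § 4 we compare the proof with the earlier ones. In § 5 we apply the same mean to least squares and other convex criteria. The two lowest nontrivial degrees are worked out in the Appendix.

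## 2. Minimization of the condition number bound.

Let $0<\lambda_1<\lambda_n$ be the extreme eigenvalues of $A$, let $m\ge0$, and put

$$I=[\lambda_1,\lambda_n],\qquad N=m+1.$$

With the choice (1.2) we have $M^{-1}A=s(A)$, where $s(\lambda)=\lambda p(\lambda)$. Accordingly, $Q_N$ will denote the set of real polynomials $s$ of degree at most $N$ such that $s(0)=0$ and $s>0$ on $I$. The quantity to be minimized over $Q_N$ is

$$\operatorname{cond}(s)=\frac{\max_I s}{\min_I s},$$

which bounds the condition number of $s(A)$.

Write $c=(\lambda_n+\lambda_1)/2$ and $d=(\lambda_n-\lambda_1)/2$. The polynomial proposed in [6] is

$$q(\lambda)=1-\frac{T_N((\lambda-c)/d)}{T_N(-c/d)}, \tag{2.1}$$

where $T_N$ is the Chebyshev polynomial, $T_N(\cos t)=\cos Nt$. Since $c/d=\cosh\tau$ for some $\tau>0$, we have

$$\theta=|T_N(-c/d)|=\cosh N\tau>1.$$

We parameterize $I$ by $\lambda(t)=c+d\cos t$, so that

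$$q(\lambda(t))=1-\frac{\cos Nt}{T_N(-c/d)}. \tag{2.2}$$

Thus $q\in Q_N$, and $q(\lambda(t))$ has period $2\pi/N$. The extreme values of $q$ on $I$ are $1\pm1/\theta$, and they are attained at the $N+1$ distinct points $\lambda(j\pi/N)$, $j=0,1,\dots,N$.

## 3. The min–max preconditioner as a mean.

**THEOREM 1** (Johnson, Micchelli and Paul). *For every $s\in Q_N$,*

$$\operatorname{cond}(s)\ge\operatorname{cond}(q)=\frac{\theta+1}{\theta-1}.$$

*Equality holds exactly when $s$ is a positive multiple of $q$.*

*Proof.* For real $t$ let $y_k=\lambda(t+2\pi k/N)$, $k=0,1,\dots,N-1$. Since $s(\lambda)/\lambda$ is a polynomial of degree less than $N$, the function $s(\lambda(t))/\lambda(t)$ is a linear combination of the $e^{ijt}$ with $|j|<N$. Summing over the $N$ angles removes every term with $j\ne0$, because $\sum_k e^{2\pi ijk/N}=0$. Hence $\sum_k s(y_k)/y_k$ does not depend on $t$, and neither does $\sum_k q(y_k)/y_k$. Let $\gamma>0$ be the ratio of the first sum to the second. By (2.2) all the $q(y_k)$ are equal to $q(y_0)$, so

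$$\gamma\,q(y_0)=\frac{\sum_k s(y_k)/y_k}{\sum_k 1/y_k}. \tag{3.1}$$

Thus every value of $\gamma q$ on $I$ is a mean, with positive weights, of values of $s$ on $I$. Therefore

$$\min_I s\le\min_I\gamma q,\qquad \max_I\gamma q\le\max_I s, \tag{3.2}$$

and $\operatorname{cond}(q)\le\operatorname{cond}(s)$.

If $\operatorname{cond}(q)=\operatorname{cond}(s)$, both relations in (3.2) are equalities. Choose $t$ so that $y_0$ is any of the $N+1$ points at which $q$ is extreme. The mean (3.1) then equals $\min_I s$ or $\max_I s$, so each of the values averaged equals the mean. In particular $s(y_0)=\gamma q(y_0)$. Polynomials of degree at most $N$ which agree at $N+1$ points coincide, so $s=\gamma q$. Conversely, a positive factor does not change $\operatorname{cond}$. ∎

## 4. Comparison with earlier proofs.

The weight $1/\lambda$ is the essential point of § 3. An unweighted mean loses the constraint at the origin: for $N\ge2$ it sends $s(\lambda)=\lambda$ to the constant $c$. Dividing by $\lambda$ converts the constraint into a drop of one in the degree, and this is exactly what makes the sum independent of $t$. The same change of weight is used by Wu and Yang [10, Appendix A] to pass between two moment matching problems.

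The proof by sign changes supposes that a better polynomial exists, locates the zeros of a difference by the intermediate value theorem, and reaches a contradiction. For uniqueness it needs a further argument, since the difference may vanish at the extrema without changing sign. Such zeros must be counted with multiplicity, or handled by a lemma on weak alternation. In § 3 no zeros are located, and uniqueness is just the case of equality for a mean.

The proof by interpolation is the shortest complete earlier proof known to us. It constructs the Lagrange basis at the extrema, finds the sign of each basis polynomial at the exterior point, and matches these signs with those of $T_N$. In § 3 a geometric sum replaces all three steps. The inequality requires neither the location of the extrema nor the alternation of signs. Apart from $q\in Q_N$, it uses only the period of $q(\lambda(t))$.

The two arguments are related. Equating the values of $\sum_k s(y_k)/y_k$ at $t=0$ and $t=\pi/N$ gives, up to a factor, the linear relation which Lagrange's formula gives for $s(0)=0$. Alternating sums of this kind over the Chebyshev extrema are classical, and they serve in [1] as dual certificates for Markov–Bernstein inequalities. Leaving $t$ free is what makes the signs unnecessary. It also gives information on the whole interval, which we use next.

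## 5. Least squares and other convex criteria.

It is remarked in [6, § 5] that least squares approximation with the weight

$$w(\lambda)=\lambda^{-1}\big((\lambda_n-\lambda)(\lambda-\lambda_1)\big)^{-1/2}$$

also produces the min–max polynomial. Formula (3.1) explains this coincidence and shows that, up to scale, it does not depend on the exponent two.

**THEOREM 2.** *Let $s$ be a real polynomial of degree at most $N$ with $s(0)=0$. There is a real number $\gamma$, positive if $s\in Q_N$, such that*

$$\int_I\varphi(\gamma q(\lambda))\,w(\lambda)\,d\lambda\le\int_I\varphi(s(\lambda))\,w(\lambda)\,d\lambda$$

*for every convex function $\varphi:\mathbb R\to\mathbb R$.*

*Proof.* In deriving (3.1), the positivity of $s$ was used only to conclude that $\gamma>0$. Jensen's inequality applied to (3.1), together with $q(y_k)=q(y_0)$, gives

$$\sum_k\frac{\varphi(\gamma q(y_k))}{y_k}\le\sum_k\frac{\varphi(s(y_k))}{y_k}.$$

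Integrate over $0\le t\le2\pi$. By periodicity the $N$ terms on each side have equal integrals. The result follows from the substitution

$$\int_0^{2\pi}\frac{f(\lambda(t))}{\lambda(t)}\,dt=2\int_I f(\lambda)\,w(\lambda)\,d\lambda,$$

which is valid for every continuous $f$. ∎

In particular, for each $1\le r<\infty$, the integral $\int_I|1-s|^r w\,d\lambda$ is minimized over these polynomials by a multiple of $q$. The positivity theorem for least squares preconditioners with other weights [6, Theorem 4] is a separate result, which we neither use nor reprove.

## 6. Summary.

For polynomials of degree at most $m+1$ which vanish at zero and are positive on $[\lambda_1,\lambda_n]$, the single formula (3.1) gives the following.

i) The Chebyshev choice minimizes the condition number bound, because a mean lies between the least and the greatest of the values averaged.

ii) The minimizer is unique up to scale, because a mean with positive weights reaches one of these limits only when all the values agree.

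iii) For the weight $w$ of § 5, a multiple of the same polynomial is at least as good as any given competitor under every convex integral criterion.

## Appendix.

The mean (3.1) also produces the optimal polynomial without reference to $T_N$. Take $\lambda_1=1-\beta$ and $\lambda_n=1+\beta$ with $0<\beta<1$, and write $A=E-G$, where $E$ is the identity matrix. The numerator in (3.1) is constant, so $q(y_0)$ is proportional to $(\sum_k1/y_k)^{-1}$.

For $m=1$ we have $y_1=2-y_0$, and

$$\Big(\frac1{y_0}+\frac1{y_1}\Big)^{-1}=\frac{y_0(2-y_0)}{2}.$$

Hence the optimal $M^{-1}$ is proportional to $E+G$.

For $m=2$ the three points have sum $3$, and the sum of their pairwise products is $\sigma=3-3\beta^2/4$. Their product is therefore $y_0^3-3y_0^2+\sigma y_0$, and

$$\Big(\frac1{y_0}+\frac1{y_1}+\frac1{y_2}\Big)^{-1}=\frac{y_0(y_0^2-3y_0+\sigma)}{\sigma}.$$

Hence the optimal $M^{-1}$ is proportional to $(1-3\beta^2/4)E+G+G^2$. Both results agree, up to scale, with the coefficients listed in the Appendix of [6].
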